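# Nearest neighbor selective sampling without exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that requests a label only when the two nearest labeled neighbors disagree can overlook an entire region of one class. Is this the only way it can fail? For inputs with a regular density in $\mathbb R^d$, we show that it is: the nearest neighbor classifier converges to the right label on every connected noise-free region that has been queried even once. If the class boundary is smooth and $d\ge2$, one query per region also suffices to match the error rate of fully supervised nearest neighbor, up to logarithmic factors, while labeling only $O(n^{1-1/d})$ of the first $n$ points.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent draws from a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X\subset\mathbb R^d$. Write $\mu$ for the law of $X$, and $\eta(x)=\Pr(Y=1\mid X=x)$. A selective sampler is shown each $X_n$ in turn and must decide at once whether to query its label. It predicts with the 1-nearest neighbor (1-NN) rule on the points queried so far.

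Dasgupta (2012) opens his study of this model with the following strategy.

**(S0)** Query $X_n$ exactly when its two nearest queried neighbors carry different labels.

He then sets it aside, because it may never hit a small island of one class. His remedy is perpetual exploration: each point is queried with probability at least $1/n$, so that every ball of positive mass is queried infinitely often.

We ask whether (S0) can fail in any other way. The rule queries only in a band around its current decision boundary, and this band narrows when queried points acquire close neighbors of the same label. If the masses of successive bands were summable, the boundary could *stall* in the middle of a region that the learner has already seen. The margin is slim, since queries made elsewhere can squeeze the band to width about $1/n$.

We prove that stalling does not occur if $\mu$ has a density that is bounded, and locally bounded away from zero (Theorem 2). A single query in a connected noise-free region forces convergence on almost all of that region, whatever its shape. This holds for every strategy that makes the queries of (S0) with at least constant probability, no matter what else it queries. In particular, after $m$ initial random labels, the expected limiting risk on a problem with $k$ regions is at most $k/(em)$, in every dimension (Corollary 3).

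The hypotheses have little slack. The theorem fails if the density is unbounded, or vanishes at one point, or if the constant probability is replaced by $1/\ln^2 n$ (Theorem 4).

We then turn to rates. Dasgupta's rate is for a variant of (S0) on the line. We treat (S0) itself, with or without exploration, in every dimension $d\ge 2$. For a smooth boundary, once each region has been seen, the error is $\tilde O(n^{-1/d})$ and the number of labels is $O(n^{1-1/d})$ (Theorem 5). Thus error $\epsilon$ costs $\tilde O(\epsilon^{-(d-1)})$ labels, whereas passive 1-NN needs order $\epsilon^{-d}$.

### Related work

That uncertainty sampling can miss clusters is well known (Schütze et al., 2006; Dasgupta and Hsu, 2008). In parametric models it can also settle on different solutions for different initial samples (Mussmann and Liang, 2018).

The closest work is that of Joseph et al. (2013), who prove 1-NN convergence for heuristics that favor points with disagreeing neighbors. Their learner must label one point from each of a sequence of candidate pools, kept small enough that every ball of positive mass is queried infinitely often. The idea of spreading correctness through a connected region appears in their analysis of disagreement among *Voronoi* neighbors. For that notion, a wrong boundary is surrounded by a ball of disagreement of fixed size, so there is no shrinking band to control. Other consistency results for active nearest neighbor methods also keep sampling everywhere (Goetz and Tewari, 2019; Rittler and Chaudhuri, 2023).

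Known label bounds in higher dimension use procedures built for the purpose. Kontorovich et al. (2016) relabel the points of a net. The $S^2$ algorithm of Dasarathy et al. (2015) bisects shortest paths in a graph, and recovers the whole cut once it has a label in each component. Our results show that (S0) has a similar ability, with no graph, scale parameter, or choice of query location. We do not claim optimality among all active learners: methods that fit a smooth boundary can use fewer labels (Castro and Nowak, 2008).

## 2. Preliminaries

The set $\mathcal X$ is open, distances are Euclidean, $B(x,r)$ is a closed ball, and $\operatorname{vol}$ is Lebesgue measure. Let $\mathcal F_n$ be the history up to time $n$, and $Q_n$ the set of points queried by then. The 1-NN classifier on $Q_n$ is $T_n$, and its risk is $R_n$. Distance ties go to the more recent point.

Let $A_n^y$ be the set of points whose two nearest neighbors in $Q_n$ both have label $y$. The remaining points form the *uncertain set*
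$$U_n=\mathbb R^d\setminus(A_n^0\cup A_n^1).$$
While $|Q_n|<2$ we take $U_n=\mathbb R^d$. So (S0) queries $X_n$ when $X_n\in U_{n-1}$.

A *region* with label $y\in\{0,1\}$ is a connected component of the interior of $\{x\in\mathcal X:\eta(x)=y\}$. There are countably many regions, and almost surely every sample point in a region has that region's label. A region is *discovered* once it contains a queried point.

## 3. Convergence on discovered regions

Everything in this section holds, with the same proofs, for any norm on $\mathbb R^d$. We use two assumptions, the second of which is Dasgupta's realizability condition.

**(A1)** $\mu$ has a bounded density, which is bounded away from zero on each compact subset of $\mathcal X$.

**(A2)** The regions have total mass one.

Our only demand on the strategy is this.

**(U)** For some constant $\gamma>0$, $\Pr(X_n\text{ is queried}\mid\mathcal F_{n-1},X_n)\ge\gamma$ whenever $X_n\in U_{n-1}$.

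The main step is to show that a decision boundary cannot be maintained with a finite total amount of uncertainty. Two nearby points can become confidently different only if a new sample affects one of them and not the other. This is unlikely at any given step, and one of the two must remain uncertain while waiting for it.

**Lemma 1** *Suppose $\mu$ has a bounded density. Take any $\eta$, any strategy, and any ball $B$. Almost surely on the event*
$$H=\Big\{\sum_n\operatorname{vol}(U_n\cap B)<\infty\Big\},$$
*there is a label $y$ such that, for almost every $x\in B$, $T_n(x)=y$ for all large $n$.*

**Proof** When $|Q_{n-1}|\ge2$, the two nearest neighbors of $x$ either stay the same at time $n$, or become $X_n$ and the previous nearest neighbor. Hence:

(i) If $T_n(x)\ne T_{n-1}(x)$, then $x\in U_n$.

(ii) If $x\in A_n^y\setminus A_{n-1}^y$, then $x\in U_{n-1}$, and $X_n$ is one of the two nearest neighbors of $x$ in $Q_n$.

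On $H$, almost every $x\in B$ lies in only finitely many $U_n$. By (i), $T_n(x)$ then has a limit $T(x)$, and $x\in A_n^{T(x)}$ for large $n$. For $v\in\mathbb R^d$ let
$$W(v)=\operatorname{vol}\{x:\ x,\,x+v\in B,\ T(x)\ne T(x+v)\}.$$
We will show that $W$ vanishes.

Fix $M$, and let $E_m$ be the event that $Q_m$ has two points in $B(0,M)$. Let $r_n(x)$ be the distance from $x$ to its second nearest neighbor in $Q_n$; this function is 1-Lipschitz. On $E_m$ we have $r_n\le M'$ on $B$ for all $n\ge m$, where $M'$ depends only on $M$ and $B$. Since the density is bounded, there is a constant $C$ with
$$\mu\{z:\ r-w\le|z-x|\le r+w\}\le Cw\qquad\text{for all }x,\ r\le M',\ w>0.\tag{1}$$

Fix $x$ and $x'=x+v$ in $B$. Call this pair *split* at time $n$ if one of its points is in $A_n^0$ and the other is in $A_n^1$.

Suppose the pair is split at time $m$. Let $X_i$ be the nearest neighbor of $x$ in $Q_m$, and $X_j,X_k$ the two nearest neighbors of $x'$. The three indices are distinct, and
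$$|x-X_i|\le|x-X_j|\le|x'-X_j|+|v|\le|x'-X_i|+|v|\le|x-X_i|+2|v|.$$
The same holds for $X_k$. By independence, (1), and a union bound over triples,
$$\Pr(E_m,\ \text{split at time }m)\le m^3(2C|v|)^2.\tag{2}$$

Now suppose the pair is split at time $n>m$ but not at time $n-1$. One of its points, say $x$, has just entered some $A_n^y$. By (ii), $x\in U_{n-1}$, and $X_n$ is a queried point with label $y$ and $|X_n-x|\le r_{n-1}(x)$. The two nearest neighbors of $x'$ have the other label, so $|X_n-x'|\ge r_{n-1}(x')$. It follows that $|X_n-x|\ge r_{n-1}(x)-2|v|$. So on $E_m$, by (1),
$$\Pr(\text{becomes split at time }n\mid\mathcal F_{n-1})\le 2C|v|\,\big(1(x\in U_{n-1})+1(x'\in U_{n-1})\big).\tag{3}$$

Fix $\epsilon>0$. For $n>m$ define
$$G_n=E_m\cap\Big\{\sum_{t=m}^{n-1}\operatorname{vol}(U_t\cap B)\le\epsilon\Big\}\in\mathcal F_{n-1},\qquad H_m=\bigcap_{n>m}G_n.$$
Then $\sum_{n>m}1_{G_n}\operatorname{vol}(U_{n-1}\cap B)\le\epsilon$ always. On $H_m$, almost every pair counted by $W(v)$ is split at time $m$ or becomes split later. Multiply (3) by $1_{G_n}$, sum over $n$, add (2), and integrate over $x$. This gives
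$$\mathbb E[1_{H_m}W(v)]\le 4C^2m^3\operatorname{vol}(B)\,|v|^2+4C\epsilon|v|.$$

Since $B$ is convex, cutting a segment into $N$ equal pieces shows that $W(v)\le N\,W(v/N)$. Applying the last display to $v/N$ and letting $N\to\infty$ removes the quadratic term:
$$\mathbb E[1_{H_m}W(v)]\le4C\epsilon|v|.$$
As $m\to\infty$, the events $H_m$ increase to $H\cap\bigcup_mE_m$. Let $m\to\infty$, then $\epsilon\to0$, then $M\to\infty$. On $H$ at least two points are queried, so $\mathbb E[1_HW(v)]=0$ for every $v$. Finally,
$$\int W(v)\,dv=2\operatorname{vol}(B\cap\{T=0\})\operatorname{vol}(B\cap\{T=1\}),$$
so almost surely on $H$ one of these two volumes is zero. ■

**Theorem 2** *Assume (A1), and let the strategy satisfy (U). Almost surely, for each region $G$ there is a label $y_G$ such that $T_n\to y_G$ almost everywhere on $G$. If $G$ is ever discovered, then $y_G$ is its true label.*

*If (A2) also holds, then almost surely $\mu(U_n)\to0$, and $R_n$ converges to a limit $R_\infty$ that is at most the total mass of the regions never discovered.*

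**Proof** Consider the balls $B=B(z,r)$ with rational center and radius and with $B(z,3r)\subset G$. Their interiors cover $G$.

If such a ball receives two queries, then from that time on each of its points has its two nearest neighbors in $G$, so $U_n\cap B=\emptyset$. Otherwise we use Lévy's Borel–Cantelli lemma (Williams, 1991, Theorem 12.15): almost surely, adapted events occur infinitely often if their conditional probabilities have an infinite sum. The conditional probability of a query in $B$ at time $n+1$ is at least $\gamma\mu(U_n\cap B)$. By (A1), then, $\sum_n\operatorname{vol}(U_n\cap B)<\infty$ almost surely in either case.

Lemma 1 now gives each ball a limiting label. Balls with overlapping interiors have the same label, and $G$ is connected, so all the balls share one label $y_G$. If $G$ is discovered, some ball contains a queried point. Every point of that ball then has its nearest neighbor in $G$, so $y_G$ is correct.

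Under (A2), almost every point lies in one of these balls, and hence in finitely many $U_n$. The remaining claims follow by dominated convergence. ■

Exploration can therefore be stopped, at a price no larger than the missing mass, in the sense of Good (1953), of the regions.

**Corollary 3** *Assume (A1) and (A2), and let the regions have masses $p_1,p_2,\ldots$. If the first $m$ points are queried and the strategy satisfies (U), then*
$$\mathbb ER_\infty\le\sum_ip_i(1-p_i)^m.$$
*This tends to zero as $m\to\infty$, and is at most $k/(em)$ if there are $k$ regions.*

**Proof** Region $i$ is missed by the first $m$ points with probability $(1-p_i)^m$, and $pe^{-pm}\le1/(em)$. ■

For (S0), the order $k/m$ cannot be improved. Let $\mu$ be uniform on $(0,1)$ and $m\ge4$. Take $j\le m/3$ disjoint intervals of length $3/m$, give their middle thirds label 1, and give everything else label 0. There are $2j+1$ regions. With constant probability, a given middle third receives none of the first $m$ points while both adjacent thirds receive at least two. It is then never queried and always misclassified, so $\mathbb ER_\infty=\Omega(j/m)$.

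## 4. Three ways to stall

One example shows that each hypothesis of Theorem 2 plays a role. Let $\mathcal X=(-2,2)$ and $\eta(x)=1(x>1/2)$, and use this strategy.

**(S′)** Query $X_n$ if $|X_n|>1$. Otherwise query it if $X_n\in U_{n-1}$ and an independent coin of bias $\gamma_n$ lands heads.

**Theorem 4** *In each of the following cases, with positive probability both regions are discovered and yet $R_n\to\mu((0,1/2))>0$.*

*(a) $\mu$ is uniform and $\gamma_n=1/\ln^2(n+2)$.*

*(b) $\mu$ has density proportional to $|x|$, and $\gamma_n=1$.*

*(c) $\mu$ has density proportional to $\big||x|-1\big|^{-1/2}$, and $\gamma_n=1$.*

**Proof** Let $g_n$ be the least $g\le1$ such that $[-1-g,-1)$ and $(1,1+g]$ each contain two of $X_1,\ldots,X_n$. Put $g_n=1$ if there is no such $g$. Until the first query in $[-1,1]$, we have $U_n\cap[-1,1]\subset[-g_n,g_n]$. So that first query can occur at time $n$ only on the event $D_n$ that $|X_n|\le g_{n-1}$ and the $n$th coin lands heads.

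The mass of $(1,1+g]$ is of order $g$ in cases (a) and (b), and of order $\sqrt g$ in case (c). Binomial tail bounds therefore give $\mathbb Eg_n=O(1/n)$ in (a), $\mathbb Eg_n^2=O(1/n^2)$ in (b), and $\mathbb Eg_n=O(1/n^2)$ in (c). The mass of $[-g,g]$ is $O(g)$, $O(g^2)$ and $O(g)$ respectively. In each case $\sum_n\Pr(D_n)<\infty$.

Choose $m$ with $\sum_{n>m}\Pr(D_n)<1$, and condition on $|X_1|,\ldots,|X_m|>1$. This conditioning can be realized by redrawing those of the first $m$ points that fell in $[-1,1]$, which can only decrease each $g_n$. So with positive probability $[-1,1]$ is never queried. On that event, almost surely, both regions are discovered and $T_n(x)\to1(x>0)$ for all $x\neq0$. ■

These examples use queries outside $U_n$, which (U) permits. We do not know whether (S0) on its own can stall under an unbounded density.

## 5. Rates of convergence for smooth boundaries

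### 5.1. Model and result

Let $d\ge2$, and assume the following.

**(A3)** $\mathcal X$ is bounded and convex, and the density of $\mu$ lies between two positive constants. There is a nonempty compact $C^2$ hypersurface $\Gamma\subset\mathcal X$, without boundary, such that $\eta$ is $\{0,1\}$-valued, is locally constant off $\Gamma$, and changes value across $\Gamma$.

The regions are now the finitely many components of $\mathcal X\setminus\Gamma$. We allow some exploration but do not need any.

**(S)** If $X_n\in U_{n-1}$, query it (type I). Otherwise query it with probability $\pi_n$ (type II), where $(\pi_n)$ is a fixed sequence with $\pi_n=O(n^{-1/d})$.

Taking $\pi_n=1(n\le m)$ gives (S0) started from $m$ random labels.

**Theorem 5** *Assume (A3) and use strategy (S).*

*(a) $\mathbb E|Q_n|=O(n^{1-1/d})$.*

*(b) For every $m$, almost surely on the event that all regions are discovered by time $m$,*
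$$\mathbb E(R_n\mid\mathcal F_m)=O\big(n^{-1/d}\ln^{50d}n\big).$$

The constant in (b) depends on $Q_m$, and we have not tried to optimize the power of the logarithm. With $\pi_n=1/n$, every region is discovered almost surely, so the rate holds in probability without any conditioning. For comparison, 1-NN with all $n$ labels has expected error $\Omega(n^{-1/d})$, since it errs with constant probability at points within $n^{-1/d}$ of $\Gamma$.

### 5.2. Analysis outline

We condition on $\mathcal F_m$ throughout, take $n$ large, and write
$$h=n^{-1/d},\qquad \ell=\ln n.$$
Positive constants $c,C$ may change from line to line. They may depend on the distribution, on $(\pi_n)$, and on $m$ and $Q_m$, but not on $n$ or on the location being studied.

An event is *rare* if its probability is $O(n^{-2}\ell^C)$. A union of $O(\ell^C)$ rare events is rare. We will often use the following bound. If adapted events have conditional probabilities at most $q_1,q_2,\ldots$, where these are fixed numbers with sum at most $\theta$, then
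$$\Pr(\text{at least }k\text{ of them occur})\le\theta^k/k!\le(e\theta/k)^k.\tag{4}$$
In particular it is rare for more than $8\theta+2\ell$ of them to occur.

We need two standard properties of a compact $C^2$ hypersurface.

**(G1)** For some $r_0>0$ and every $p\in\Gamma$, the two open balls of radius $r_0$ tangent to $\Gamma$ at $p$ lie in $\mathcal X\setminus\Gamma$.

**(G2)** The points of a ball of radius $\rho$ that are within $s$ of $\Gamma$ can be covered by $C(1+\rho/s)^{d-1}$ balls of radius $s/8$.

A *probe* is a ball $B(o,\rho)$ with $\rho\ge h\ell^{24}$ and $B(o,4\rho)\subset\mathcal X$. We always write $\lambda=\rho/h$. Let $\beta=11^{-d}/2$, and let $L$ be a constant to be fixed in Section 5.5. A probe is *stalled* at time $t$ if the following all hold.

**(P1)** $B(o,4\rho)$ contains no point of $Q_t$.

**(P2)** $B(o,L\rho)$ contains a point of $Q_t$.

**(P3)** $T_t$ takes each label on at least a fraction $\beta$ of the volume of the probe.

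We show that a stalled probe carries uncertain mass well above $1/n$, unless nearby queried points almost coincide. It therefore cannot stay stalled for long (Sections 5.3 and 5.4). A chain of probes then carries the correct labels from $Q_m$ down to any given point of $\Gamma$ (Section 5.5). Finally we bound the chance that a long, thin Voronoi cell of the wrong label reaches a given test point (Section 5.6).

### 5.3. Counting queries

**Lemma 6** *For any ball of radius $\rho\ge h\ell$, outside a rare event the ball contains at most $N(\rho)=\lceil C(\rho/h)^{d-1}\rceil$ points of $Q_n$.*

**Proof** We may assume $\rho\le\operatorname{diam}\mathcal X$, and may ignore the first $m$ points. By (G2), the expected number of arrivals in the ball within $h$ of $\Gamma$ is at most $C\lambda^{d-1}$. The conditional probabilities of a type-II query in the ball are at most $C\rho^d\pi_t$, and these sum to at most $C\rho^dnh\le C\lambda^{d-1}$. Since $\lambda^{d-1}\ge\ell$, both counts are handled by (4).

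For the remaining type-I queries, consider the layer of the ball at distance in $[s,2s)$ from $\Gamma$, for $s=h,2h,4h,\ldots$. Partition it into $C(1+\rho/s)^{d-1}$ sets of diameter less than $s$. Once such a set holds two queried points, any new point in it has its two nearest neighbors closer than $\Gamma$, so they agree. Each set thus receives at most two type-I queries. (This is the "mutually labeling set" argument used by Dasgupta and So, 2024.) At most three layers with $s\ge\rho$ meet the ball, so the total over all layers is at most $C\lambda^{d-1}$. ■

Taking $m=0$ and a ball containing $\mathcal X$ proves Theorem 5(a).

The *neighborhood* of a probe $B(o,\rho)$ is $B^*=B(o,(L+3)\rho)$. Call a time $t\in(m,n]$ an *$s$-collision* for the probe if $X_t$ is within $2s$ of one of the first $N((L+3)\rho)$ points of $Q_{t-1}\cap B^*$. By Lemma 6, outside a rare event these are all the points of $Q_{t-1}\cap B^*$. Given the past, each time is an $s$-collision with probability at most $C\lambda^{d-1}s^d$.

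Let $\delta=\rho\,\ell^5\lambda^{-d}$, and call the probe *jammed* if it has at least two $\delta$-collisions. For these collisions, (4) applies with
$$\theta= Cn\lambda^{d-1}\delta^d=C\ell^{5d}\lambda^{-(d-1)^2}.$$
Since $\lambda\ge\ell^{24}$ and $d\ge2$,
$$\theta\le C\ell^{-14}\qquad\text{and}\qquad\Pr(\text{jammed})\le C\ell^{10d}\lambda^{-2}.\tag{5}$$

### 5.4. Stalls are short

Fix a probe and a time $t$, and rescale so that the probe is $B(0,1)$. A point of $Q=Q_t$ is *visible* if its closed Voronoi cell meets the probe. Two points $a,b\in Q$ with different labels form a *wall* if the part $F_{ab}$ of the probe that lies in both their cells has dimension $d-1$. The *spacing* of the wall is
$$\sigma_{ab}=\min\Big\{1,\ \max\big(\operatorname{dist}(a,Q\setminus\{a,b\}),\ \operatorname{dist}(b,Q\setminus\{a,b\})\big)\Big\}.$$
It is small only if both $a$ and $b$ have other queried points nearby. View the walls as edges of a graph on $Q$, and let $S$ be the largest value of $\sum1/\sigma_{ab}$ over the planar subgraphs.

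The next two lemmas are proved in the appendix.

**Lemma 7** *If the probe is stalled at time $t$, then in the rescaled picture $\operatorname{vol}(U_t\cap B(0,2))\ge c/S$.*

**Lemma 8** *Outside a rare event, at every time $t\le n$ at which the probe is stalled there are at most $V=C\lambda^{d(d-1)/(d+1)}$ visible points.*

**Lemma 9** *Outside a rare event, a given probe is either jammed, or stalled at no more than $n/\ell^2$ of the times $m,\ldots,n$.*

**Proof** Exclude the rare events of Lemma 8, and of Lemma 6 for $B^*$. By (4), we may also assume that for each of the $O(\ell)$ powers of two $\alpha\in(\delta/\rho,1]$, the number of $\alpha\rho$-collisions is at most $C(\lambda^{2d-1}\alpha^d+\ell)$. Suppose the probe is not jammed.

Given $s$, call a point of $Q_n\cap B^*$ *late* if it is within $2s$ of an earlier point of that set. Points that are not late are more than $2s$ apart. Hence every pair at distance at most $s$ includes a late point, and each late point is within $s$ of at most one point that is not late. Every late point outside $Q_m$ comes from an $s$-collision. We use this twice.

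- Take $s=\alpha\rho$. Then at most $C(\lambda^{2d-1}\alpha^d+\ell)$ points of $Q_n\cap B^*$ have another such point within $\alpha\rho$.
- Take $s=\delta$. Since $\delta\le h$, for large $n$ no point of $Q_m$ is late. So there is at most one late point, and at most one pair at distance $\le\delta$.

Now suppose the probe is stalled at time $t$. By (P2), visible points lie within $(L+2)\rho$ of $o$, so any point within $\rho$ of them lies in $B^*$. A wall of spacing at most $\delta/\rho$ would give two distinct pairs at distance $\le\delta$, so there is no such wall. A planar graph has at most three times as many edges as vertices. So a planar family contains at most $C\min(V,\lambda^{2d-1}\alpha^d+\ell)$ walls of spacing at most $\alpha$. (For $\alpha=1$ this uses only the bound $V$.) Grouping the walls by spacing,
$$S\le C\sum_\alpha\frac{\min(V,\lambda^{2d-1}\alpha^d)+\ell}{\alpha}\le C\Big(V^{1-1/d}\lambda^{2-1/d}+\frac{\lambda^d}{\ell^4}\Big).$$
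Here the terms involving the minimum decay geometrically on both sides of $\alpha=(V/\lambda^{2d-1})^{1/d}$.

Substituting for $V$, the first term is $C\lambda^{d-\kappa}$ with
$$\kappa=\frac{(d-1)^2}{d(d+1)}\ge\frac16.$$
As $\lambda\ge\ell^{24}$, we get $S\le C\lambda^d/\ell^4$. Applying Lemma 7 and undoing the scaling,
$$\mu(U_t\cap B(o,2\rho))\ge c\rho^d\ell^4/\lambda^d=c\,\ell^4/n.\tag{6}$$

Whether (P1) and (6) hold at time $t$ is determined by $\mathcal F_t$. Each time both hold, the next point is queried in $B(o,2\rho)$ with probability at least $c\ell^4/n$, and after that (P1) never holds again. So the probability that both hold more than $n/\ell^2$ times is at most $\exp(-c\ell^2)$, which is rare. ■

### 5.5. Reaching the boundary

From now on all regions are discovered by time $m$. For $p\in\Gamma$, let $\nu_p$ be a unit normal at $p$.

By (G1), the points $p\pm r_0\nu_p$ form a compact subset of $\mathcal X\setminus\Gamma$. For each region $G$, choose a compact connected set $K_G\subset G$ that contains a point of $Q_m$ and all those points $p\pm r_0\nu_p$ that lie in $G$. Fix $\rho_0>0$ such that
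$$10\rho_0<r_0,\qquad 10\rho_0<\min_G\operatorname{dist}(K_G,\mathbb R^d\setminus G),\qquad44\rho_0<\operatorname{dist}(\Gamma,\mathbb R^d\setminus\mathcal X).$$
Set $L=\operatorname{diam}(\mathcal X)/\rho_0$, so that $L\ge88$. Let $\rho_j=0.99^j\rho_0$, and let $J$ be the last index with $\rho_J\ge h\ell^{24}$.

To each $p\in\Gamma$ we attach a family $\mathcal P(p)$ of probes of three kinds.

- *Side probes* $B(p\pm10\rho_j\nu_p,\rho_j)$, for $0\le j\le J$.
- *Central probes* $B(p,11\rho_j)$, for $0\le j\le J$.
- For each sign, an *entry chain* of at most $C$ probes of radius $\rho_0$, with consecutive centers within $\rho_0/10$. The centers start at a point of $Q_m$, run through $K_G$ to $p\pm r_0\nu_p$, and then follow the normal to $p\pm10\rho_0\nu_p$. Such chains exist because $K_G$ is compact and connected.

The family has $O(\ell)$ members, and $O(1)$ with radius in any interval $[s,2s]$. A member of radius $\rho$ has its center within $L\rho$ of $p$.

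**Lemma 10** *Fix $p\in\Gamma$. Outside a rare event, either some probe in $\mathcal P(p)$ is jammed, or $Q_n$ contains points of both labels within $(L+12)\rho_J$ of $p$.*

**Proof** Suppose no probe of the family is jammed. By Lemma 9, outside a rare event there are only $O(n/\ell)$ times at which one of them is stalled. Fix a time $t\in[m,n]$ at which none is.

Each entry or side probe $B(o,\rho)$ has its center at distance at least $10\rho$ from the complement of its region. Call it *good* if $T_t$ is wrong on less than a fraction $\beta$ of its volume. If it violates (P1), then all its points have their nearest neighbors within $6\rho$ of $o$, so it is good. In particular, the first probe of each entry chain is good.

Follow an entry chain and then the side probes of the same sign. If $B(o,\rho)$ is one of these probes, the next one is no larger and contains $B(o,\rho/2)$. If the first is good, then $T_t$ is right on at least a fraction $2^{-d}-\beta\ge\beta$ of the second. Suppose the second satisfies (P2). As it is not stalled, it violates (P1) or (P3), and either way it is good.

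By the choice of $L$, (P2) holds for every probe of radius at least $\rho_0$. So both side probes of level $0$ are good.

Suppose now that both side probes of level $j$ are good, and that all three probes of that level satisfy (P2). The side probes have opposite true labels, and each fills a fraction $11^{-d}$ of the central probe. So the central probe satisfies (P3), and must violate (P1). That is, $B(p,44\rho_j)$ contains a queried point. Since $44\rho_j+10\rho_{j+1}\le L\rho_{j+1}$, the probes of level $j+1$ satisfy (P2), and the two side probes among them are therefore good.

By induction, both side probes of level $J$ are good and satisfy (P2). Each contains a correctly classified point, whose nearest neighbor is within $(L+2)\rho_J$ of the center of that probe. ■

### 5.6. Proof of Theorem 5(b)

Fix $x\in\mathcal X$ at distance $D\ge h\ell^{50d}$ from $\Gamma$. Let $p$ be a nearest point of $\Gamma$, and put $D'=\min(D,r_0)\ge cD$. Consider the two open balls of radius $D'$ tangent to $\Gamma$ at $p$. If $T_n(x)$ is wrong, no queried point is closer than $D$ to $x$, so the ball on the side of $x$ contains no queried point. The other ball has the opposite label. Thus, when $T_n(x)$ is wrong, every queried point $z$ with the label of $x$ lies outside both balls, which means that
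$$|\langle z-p,\nu_p\rangle|\le\frac{|z-p|^2}{2D'}.\tag{7}$$
We will use Lemma 10 to force more points into this thin set than it is likely to receive.

Let $r=\ell^{-12d}\sqrt{hD}$ and $k=\lceil\ell\rceil$. The connected components of $\Gamma$ have diameters bounded below, and $r\to0$. So we can choose $p_1,\ldots,p_k\in\Gamma$ with $|p_i-p|=ir/k$. These points are at least $r/k$ apart, and $r/k\ge h\ell^{25}/2$, so $\rho_J=o(r/k)$. Define
$$Z_i=\big\{z\in B(p_i,(L+12)\rho_J):\ |\langle z-p,\nu_p\rangle|\le2r^2/D'\big\}.$$
For large $n$ these sets miss $Q_m$, which is at positive distance from $\Gamma$. Also
$$\mu(Z_i)\le C\rho_J^{d-1}r^2/D\le C\ell^{-24}/n.$$

Call a probe of radius $\rho$ in $\mathcal P(p_i)$ *small* if $(2L+4)\rho<r/(2k)$, and *large* otherwise. By (5) and a geometric sum over radii, the probability that some large probe is jammed is at most
$$Ck\,\ell^{10d}(kh/r)^2\le C\ell^{34d+3}\,h/D.$$

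Suppose that $T_n(x)$ is wrong, that no large probe is jammed, and that the conclusion of Lemma 10 holds at every $p_i$. By (7), for each $i$ there is a time $t\in(m,n]$ such that either $X_t\in Z_i$, or $t$ is a $\delta$-collision for a small probe of $\mathcal P(p_i)$. In both cases $|X_t-p_i|<r/(2k)$, so these $k$ times are distinct. By (5) and the bound on $\mu(Z_i)$, inequality (4) applies to times of this kind with $\theta=Ck\ell^{-13}$. The probability of $k$ such times is at most $(C\ell^{-13})^k$, which is rare.

Altogether,
$$\Pr(T_n(x)\text{ is wrong})\le C\ell^{34d+3}\,h/D+O(1/n).$$
By (G2), the points within $s$ of $\Gamma$ have mass at most $Cs$. Integrating over $x$, and using the trivial bound when $D<h\ell^{50d}$, gives
$$\mathbb E(R_n\mid\mathcal F_m)\le Ch\ell^{50d}+Ch\ell^{34d+4}+O(1/n)=O(h\ell^{50d}).\qquad■$$

## Appendix A. Proof details

**Lemma 7** *If the probe is stalled at time $t$, then in the rescaled picture $\operatorname{vol}(U_t\cap B(0,2))\ge c/S$.*

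**Proof** Each $F_{ab}$ is a compact convex subset of the bisector of $a$ and $b$. Let $f_{ab}$ be its $(d-1)$-dimensional volume, and $e_{ab}$ the $(d-2)$-dimensional measure of its relative boundary. For $d=2$ this means $e_{ab}=2$. We prove three inequalities, in which the sums run over all walls.

*The walls are large.* By the relative isoperimetric inequality (Evans and Gariepy, 1992, Section 5.6), if a set and its complement each fill a fraction $\beta$ of the unit ball, then its perimeter inside the open ball is at least a constant $c(\beta,d)>0$. So (P3) gives
$$\sum f_{ab}\ge c.\tag{8}$$

*Each wall supports a layer of uncertain points.* Fix a wall, and name its points so that $|z-a|\ge\sigma_{ab}$ for every $z\in Q\setminus\{a,b\}$. Let $x\in F_{ab}$ be at distance $w\in(0,1]$ from the relative boundary of $F_{ab}$.

Fix such a $z$, let $u$ be its distance from the line through $a$ and $b$, and put
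$$g(y)=|y-z|^2-|y-b|^2.$$
This function is affine, with gradient $2(b-z)$, and is nonnegative on $F_{ab}$. The component of its gradient along the bisector has length $2u$. Hence $g(x)\ge2uw$.

With $q=(a+b)/2$, expanding the squares gives
$$g(x)=\langle z-a,z-b\rangle-2\langle x-q,z-q\rangle.$$
By (P2), $|x-q|\le|x-a|\le L+1$ and $|a-b|\le2(L+1)$. Since $x-q$ is orthogonal to $a-b$, we have $|\langle x-q,z-q\rangle|\le(L+1)u$. The identity $|z-a|^2|z-b|^2=\langle z-a,z-b\rangle^2+u^2|a-b|^2$ now yields
$$\sigma_{ab}|z-b|\le|z-a|\,|z-b|\le g(x)+4(L+1)u\le\frac{(2L+3)\,g(x)}{w}.$$

So $g$ stays positive, for every $z$, when $x$ is moved by less than $\sigma_{ab}w/(4L+6)$. Move $x$ by such a positive amount in the direction $a-b$. The new point lies in $B(0,2)$, and its two nearest neighbors are $a$ and $b$, so it lies in $U_t$. Points obtained from different walls are distinct, because they have different pairs of nearest neighbors.

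By convexity, the part of $F_{ab}$ where $w\le s$ has measure at most $s\,e_{ab}$. Thus the integral of $w$ over $F_{ab}$ is at least $f_{ab}^2/(2e_{ab})$, and
$$\operatorname{vol}(U_t\cap B(0,2))\ge c\sum\frac{\sigma_{ab}f_{ab}^2}{e_{ab}}.\tag{9}$$

*Planar sections control the boundaries of the walls.* By Crofton's formula (Schneider and Weil, 2008, Section 5.1), the motion-invariant measure of the affine 2-planes that meet a compact convex set is a fixed multiple of its $(d-2)$th intrinsic volume. For $F_{ab}$ that intrinsic volume is $e_{ab}/2$. When $d=2$ there is just one plane.

Almost every plane lies in no bisector, and meets the relative interior of each $F_{ab}$ that it meets at all. Such a plane cuts the Voronoi cells in convex polygons with disjoint interiors. If it meets $F_{ab}$, then the polygons of $a$ and $b$ share an edge. So the walls it meets form a planar graph, and their values $1/\sigma_{ab}$ sum to at most $S$. Integrating over the planes that meet $B(0,1)$, a set of finite measure, gives
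$$\sum\frac{e_{ab}}{\sigma_{ab}}\le CS.\tag{10}$$

By the Cauchy–Schwarz inequality, the product of the sums in (9) and (10) is at least $(\sum f_{ab})^2$. The lemma now follows from (8). ■

**Lemma 8** *Outside a rare event, at every time $t\le n$ at which the probe is stalled there are at most $V=C\lambda^{d(d-1)/(d+1)}$ visible points.*

**Proof** We show that an inversion puts the visible points in convex position, and then apply a standard covering argument.

Rescale the probe to $B(0,1)$ and write $z^*=z/|z|^2$. Let $a$ be a nearest point of $Q_t$ to some $x\in B(0,1)$. By (P1), the number $\tau=|x-a|^2-|x|^2$ is positive. Every $z\in Q_t$ satisfies $|z-x|^2\ge|x-a|^2$, and dividing by $|z|^2$ turns this into
$$\tau|z^*|^2+2\langle z^*,x\rangle\le1,$$
with equality for $z=a$. So the inverted points lie in a ball that has $a^*$ on its boundary. Thus every visible point is mapped to the boundary of the convex set
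$$P_t=\operatorname{conv}\{z^*:z\in Q_t\}\subset B(0,1).$$

Bronshtein (1976) showed that for $d\ge2$ and $0<\epsilon\le1$ there is a family of at most $\exp(C\epsilon^{-(d-1)/2})$ compact convex sets such that every nonempty compact convex subset of $B(0,1)$ is within Hausdorff distance $\epsilon$ of one of them. If $P_t$ is within $\epsilon$ of the member $P$, then comparing support functions shows that $\partial P_t$ lies within $\epsilon$ of $\partial P$. This $\epsilon$-neighborhood of $\partial P$ has volume at most $C\epsilon$.

By (P1) and (P2), visible points lie in the annulus $4\le|z|\le L+2$, where inversion changes volumes by a bounded factor. For a fixed $P$, count those of $X_{m+1},\ldots,X_n$ that fall in this annulus and are mapped to within $\epsilon$ of $\partial P$. Inequality (4) applies to this count with $\theta=C\lambda^d\epsilon$.

Choose $\epsilon=\lambda^{-2d/(d+1)}$, so that
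$$\lambda^d\epsilon=\epsilon^{-(d-1)/2}=\lambda^{d(d-1)/(d+1)}\ge\ell^{16}.$$
By (4) and a union bound over the family, with probability at least $1-\exp(-\ell^{16})$ all these counts are at most a constant times $\lambda^{d(d-1)/(d+1)}$. This event does not depend on $t$, and the points of $Q_m$ add at most $m$ to the total. ■
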